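# A Short Proof of the Ju–Jeong Optimality Conditions under a Uniform Bound on the Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the theorem of Ju and Jeong on optimal controls for semilinear parabolic variational inequalities, using one energy estimate, compactness, and monotonicity. We work in their setting and make two points explicit: their bound on the smoothed subdifferential is uniform in the smoothing parameter, and the derivative of the subdifferential occurring in their conclusion exists along the optimal state. We obtain an optimal control, Gâteaux differentiability of the solution mapping, and the optimality condition with a weak adjoint state. The proof also covers each fixed differentiable smoothing, without uniformity. For the variational inequality itself, a scalar example shows that the theorem is false if uniformity is dropped.

## 1. Introduction

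The subject of this note is the control system

$$
\begin{gathered}
(x'(t)+Ax(t),x(t)-k)+\phi(x(t))-\phi(k)\le (f(t,x(t))+Bv(t),x(t)-k),\\
\text{a.e. }0<t\le T,\quad k\in V,\qquad x(0)=x_0 .
\end{gathered}\tag{1}
$$

Here $V$ is a Hilbert space compactly embedded in a Hilbert space $H$, the operator $A:V\to V^*$ is symmetric and coercive, $\phi$ is proper, convex, and lower semicontinuous on $V$, and $f(t,\cdot):V\to H$ is Lipschitz continuous. A quadratic cost is to be minimized over a closed convex set of controls $v$.

The main result of Ju and Jeong [1, Theorems 12 and 13] states that an optimal control exists and satisfies a first order condition, expressed through a linearized equation and through its adjoint. Two points in that statement must be made precise.

First, both equations contain $D(\partial\phi)^0(x(t))$, the derivative of the minimal section of $\partial\phi$. The statement presupposes that it exists, and this does not follow from the other hypotheses. We require it only along the optimal state, for almost every $t$.

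Second, hypothesis (F2) of [1] bounds a derivative of the smoothed subdifferential $\partial\phi_\epsilon$, without saying whether the bound may depend on $\epsilon$. With a bound independent of $\epsilon$, we prove the result for (1) itself (Theorems 6 and 7). If dependence is allowed, the result holds for the smoothed system, on which the calculations of [1] are performed (Corollary 8), but it is false for (1) (Remark 9).

The control framework is that of Lions [2], and the smoothing method is developed by Barbu [3]. Meyer and Susu [4] treat equations with locally Lipschitz, directionally differentiable nonlinearities. For parabolic obstacle problems, Christof [5] and Blomeyer and Christof [6] obtain directional derivatives, which can jump in time. The same phenomenon underlies Remark 9.

The devices used below are known. Extracting a weak limit of difference quotients and identifying it by uniqueness is the scheme of, for example, Christof and Wachsmuth [7]. Our passage to strong convergence adapts the pointwise argument of Hirano [8] (see also [9, Section 4]), and the limit is identified by Minty's device [10].

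Section 2 proves the energy estimate and solves (1). Section 3 deduces the existence of optimal controls, and Section 4 derives the necessary conditions. The simplification is that the same estimate gives Lipschitz dependence, convergence of minimizing states, convergence of the smoothing, uniqueness for the linearized equation, and the adjoint state. The interpolation spaces, estimates in $D(A)$, and continuation over short intervals in [1] are not needed, nor is a passage to the limit in the state inclusion. We also prove two steps that [1] takes for granted: the convergence of the difference quotients and the removal of the smoothing. No result of [1] is used.

## 2. Regularity for Solutions

All spaces are real. Let $V\subset H\subset V^*$ be dense and compact embeddings, with norms $\|\cdot\|\ge|\cdot|\ge\|\cdot\|_*$ and pairing $(\cdot,\cdot)$. We write $L^2(Z)$ for $L^2(0,T;Z)$ and put

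$$
E=L^2(V)\cap C([0,T];H),\qquad \mathcal W=L^2(V)\cap W^{1,2}(0,T;V^*).
$$

Recall that $\mathcal W\subset E$ continuously, that $(|z|^2)'=2(z',z)$ for $z\in\mathcal W$, and that $\mathcal W\subset L^2(H)$ compactly (Aubin [11]).

Let $A\in\mathcal L(V,V^*)$ be symmetric. As in [1], Gårding's inequality is normalized to $(Ak,k)\ge\omega\|k\|^2$ with $\omega>0$. Let $Y$ be a Hilbert space, $\mathcal U=L^2(Y)$, and $B\in\mathcal L(Y,H)$. The initial value $x_0$ lies in the $H$-closure of $D(\phi)=\{k\in V:\phi(k)<\infty\}$. We keep the labels of [1] for the hypotheses, and **(F) is assumed throughout**.

**(F)** For all $k,l\in V$, we have $f(\cdot,k)\in L^2(H)$ and $|f(t,k)-f(t,l)|\le L\|k-l\|$.

**(A)** There is $h\in H$ such that $\phi((I+\delta A)^{-1}(k+\delta h))\le\phi(k)$ for all $\delta>0$ and $k\in D(\phi)$.

In terms of the subdifferential $\partial\phi\subset V\times V^*$, problem (1) reads

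$$
x'+Ax+\xi=f(\cdot,x)+Bv,\qquad \xi(t)\in\partial\phi(x(t))\ \text{ a.e.},\qquad x(0)=x_0. \tag{2}
$$

Solutions are sought in $E\cap W^{1,2}_{\rm loc}((0,T];H)$. Put $\kappa=L^2/\omega$. The letter $c$ denotes constants depending only on $\omega,L,T$, and $\|B\|$.

**Lemma 1.** *Let $z\in E\cap W^{1,2}_{\rm loc}((0,T];V^*)$ and $r\in L^1(0,T)$ satisfy*

$$
(z'+Az,z)\le L\|z\|\,|z|+r\quad\text{a.e.} \tag{3}
$$

*Then*

$$
\|z\|_E^2\le c\Big(|z(0)|^2+\max_{0\le t\le T}\int_0^te^{-\kappa s}r(s)\,ds\Big). \tag{4}
$$

*Proof.* Since $2L\|z\||z|\le\omega\|z\|^2+\kappa|z|^2$, we have $(e^{-\kappa t}|z|^2)'+\omega e^{-\kappa t}\|z\|^2\le2e^{-\kappa t}r$. Integrate. ∎

We quote the classical existence theorem for gradient flows (Brézis [12, Théorème 3.6]; see also [13, Theorem 2.3]).

**Lemma 2.** *Let $\Phi$ be proper, convex, and lower semicontinuous on $H$, and fix $x_0\in\overline{D(\Phi)}$. For $g\in L^2(H)$, the problem $x'+\partial\Phi(x)\ni g$, $x(0)=x_0$, has a unique solution in $C([0,T];H)\cap W^{1,2}_{\rm loc}((0,T];H)$. Moreover, $\Phi(x)\in L^1(0,T)$, and $\sqrt t\,x'$ stays bounded in $L^2(H)$ when $g$ does. If $x_0\in D(\Phi)$, then $x'\in L^2(H)$.*

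**Proposition 3.** (1) *For each $v\in\mathcal U$, problem (2) has a unique solution $x(v)$, with multiplier $\xi(v)$. Solutions with data $(x_{01},v_1)$ and $(x_{02},v_2)$ satisfy*

$$
\|x_1-x_2\|_E\le c\,(|x_{01}-x_{02}|+\|v_1-v_2\|_{\mathcal U}). \tag{5}
$$

(2) *If (A) holds and $x_0\in D(\phi)$, then $\xi(v)\in L^2(H)$.*

*Proof.* (1) Let $\Phi(k)=\frac12(Ak,k)+\phi(k)$ on $V$ and $\Phi=+\infty$ on $H\setminus V$. Since $\phi$ has a continuous affine minorant, $\Phi-\frac\omega4\|\cdot\|^2$ is bounded below on $V$. Thus the sublevel sets of $\Phi$ are weakly compact in $V$, and hence closed in $H$. Also $\partial\Phi(k)=(Ak+\partial\phi(k))\cap H$.

Lemma 2 with $g=f(\cdot,k)+Bv$ therefore defines a map $k\mapsto x$ of $L^2(V)$ into itself. If two arguments differ by $d$ and their images by $z$, monotonicity of $\partial\phi$ gives

$$
(e^{-\kappa t}|z|^2)'+2\omega e^{-\kappa t}\|z\|^2\le\omega e^{-\kappa t}\|d\|^2 .
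$$

So the map is a contraction for the weight $e^{-\kappa t}$, and its fixed point is the unique solution. Lemma 1 with $z=x_1-x_2$ and $r=(B(v_1-v_2),z)$ gives (5).

(2) We use the usual resolvent argument (cf. [3, 12]). Suppose $\xi\in\partial\phi(k)$ and $g=Ak+\xi\in H$. Put $k_\delta=(I+\delta A)^{-1}(k+\delta h)$ and $\xi_\delta=g-Ak_\delta\in H$. By (A), $(\xi,k-k_\delta)\ge0$. Since $\xi_\delta=\xi+A(k-k_\delta)$,

$$
0\le(\xi_\delta,k-k_\delta)=\delta(\xi_\delta,g-h-\xi_\delta),
$$

so $|\xi_\delta|\le|g-h|$. Hence, as $\delta\to0$, we have $k_\delta\to k$ in $H$ and weakly in $V$. It follows that $\xi\in H$ and $|\xi|\le|g-h|$. Apply this at almost every $t$ with $g=f(\cdot,x)+Bv-x'\in L^2(H)$. ∎

## 3. Optimal Control Problems

Let $M$ be a Hilbert space, $z_d\in M$, and $G\in\mathcal L(E,M)$. This includes the observers $G\in\mathcal L(C([0,T];V^*),M)$ of [1, (60)]. Let $R\in\mathcal L(\mathcal U)$ be symmetric and coercive, and let $\mathcal U_{\rm ad}\subset\mathcal U$ be nonempty, closed, and convex. The cost is

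$$
J(v)=\|Gx(v)-z_d\|_M^2+(Rv,v)_{\mathcal U}. \tag{6}
$$

**Theorem 4.** *If $u_n\rightharpoonup u$ in $\mathcal U$, then $x(u_n)\to x(u)$ in $E$. Consequently, $J$ attains its minimum on $\mathcal U_{\rm ad}$.*

*Proof.* By (5), $z_n=x(u_n)-x(u)$ is bounded in $E$, and by Lemma 2, $\sqrt t\,z_n'$ is bounded in $L^2(H)$. Thus $\{z_n\}$ is relatively compact in $L^2(\delta,T;H)$ for each $\delta>0$. Being bounded in $C([0,T];H)$, it is relatively compact in $L^2(H)$ (compare [13, Lemma 4.2]).

The functions $s\mapsto\mathbf 1_{(0,t)}(s)e^{-\kappa s}z_n(s)$, for all $n$ and $t$, therefore form a relatively compact set in $L^2(H)$. The weak convergence $B(u_n-u)\rightharpoonup0$ is uniform on this set. Lemma 1 with $r=(B(u_n-u),z_n)$ now gives $z_n\to0$ in $E$.

Hence $J$ is weakly sequentially lower semicontinuous. It is also coercive, and $\mathcal U_{\rm ad}$ is weakly closed. ∎

## 4. Necessary Conditions for Optimality

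Assume (A). Write $\beta(k)=(\partial\phi)^0(k)$ for the element of least $H$-norm in $\partial\phi(k)\cap H$, when this set is nonempty. Proposition 3(2) shows that it is nonempty for some $k$. So the lower semicontinuous hull $\bar\phi$ of $\phi$ in $H$ is proper, and each nonempty set $\partial\phi(k)\cap H$ equals $\partial\bar\phi(k)$. For $\epsilon>0$ and $k\in H$, put

$$
\phi_\epsilon(k)=\inf_{l\in V}\Big\{\phi(l)+\frac{|k-l|^2}{2\epsilon}\Big\},\qquad\beta_\epsilon=\partial\phi_\epsilon .
$$

Then $\beta_\epsilon$ is the Yosida approximation of $\partial\bar\phi$. It is $\epsilon^{-1}$-Lipschitz on $H$, satisfies $\beta_\epsilon(k)\in\partial\bar\phi(k-\epsilon\beta_\epsilon(k))$, and converges to $\beta$ wherever $\beta$ is defined [12, Chapter II].

Proposition 3(1), applied to $\phi_\epsilon$, gives the solution $x_\epsilon(v)$ of the smoothed system

$$
x_\epsilon'+Ax_\epsilon+\xi_\epsilon=f(\cdot,x_\epsilon)+Bv,\qquad\xi_\epsilon=\beta_\epsilon(x_\epsilon),\qquad x_\epsilon(0)=x_0. \tag{7}
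$$

The differentiability hypotheses are as follows.

**(F1)** For almost every $t$, the map $f(t,\cdot):V\to V^*$ has a Gâteaux derivative $\partial_2f(t,\cdot)$.

**(F2)** For all small $\epsilon$, the maps $\beta_\epsilon$ and $v\mapsto\xi_\epsilon(v;t)$ are Gâteaux differentiable. There are $\theta_3\in L^2(0,T)$ and $\theta_4:[0,\infty)\to\mathbb R$, independent of $\epsilon$, such that for all $v,w\in\mathcal U$,

$$
\|D\xi_\epsilon(v;t)w\|_*\le\big(\theta_3(t)+\theta_4(\|v\|_{\mathcal U})\big)\|w\|_{\mathcal U}\quad\text{for a.e. }t. \tag{8}
$$

In [1, (96)], the derivative in (8) is written $D\partial\phi_\epsilon(x)Dx(v)$. We need neither the integrability of $\theta_4$ nor the continuity and growth conditions on $\partial_2f$ assumed there.

Finally, we say that **$D(\partial\phi)^0$ exists along $x$** if, for almost every $t$, there is $Q(t)=D(\partial\phi)^0(x(t))\in\mathcal L(V,V^*)$ with the following property. For each $k\in V$, the quotient below is defined for small $\lambda\neq0$, and

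$$
q_\lambda(t,k):=\frac{\beta(x(t)+\lambda k)-\beta(x(t))}{\lambda}\longrightarrow Q(t)k\quad\text{in }V^*\quad(\lambda\to0). \tag{9}
$$

The smoothing is needed only to bound differences of multipliers.

**Lemma 5.** *Assume (A) and (F2). For each $\rho>0$ there is $\theta\in L^2(0,T)$ such that, whenever $\|u\|_{\mathcal U},\|v\|_{\mathcal U}\le\rho$,*

$$
\|\xi(v;t)-\xi(u;t)\|_*\le\theta(t)\|v-u\|_{\mathcal U}\quad\text{for a.e. }t. \tag{10}
$$

*Proof.* Put $\theta=|\theta_3|+|\theta_4(\rho)|$. For any $\tau<T$, a control of norm at most $\rho$ can be changed on $(\tau,T)$ to have norm exactly $\rho$. By uniqueness on $[0,\tau]$, this does not affect the left side of (8) for $t<\tau$. Hence (8) holds with the factor $\theta(t)$ throughout the ball of radius $\rho$. Integrating along the segment from $u$ to $v$ proves (10) for $\xi_\epsilon$.

If $x_0\in D(\phi)$, then $\xi\in L^2(H)$, and monotonicity of $\partial\bar\phi$ gives

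$$
(\xi_\epsilon-\xi,x_\epsilon-x)\ge\epsilon(\xi_\epsilon-\xi,\xi_\epsilon)\ge-\tfrac\epsilon4|\xi|^2 .
$$

Lemma 1 with $r=\frac\epsilon4|\xi|^2$ yields $x_\epsilon(v)\to x(v)$ in $E$. This extends to $x_0\in\overline{D(\phi)}$, because the constant in (5) is the same for $\phi$ and all $\phi_\epsilon$.

By (2) and (7), $\xi_\epsilon(v)-\xi_\epsilon(u)\to\xi(v)-\xi(u)$ as $V^*$-valued distributions. These differences are bounded in $L^2(V^*)$, so they converge weakly there. The bound (10) defines a closed convex set and thus passes to the limit. ∎

**Theorem 6.** *Assume (A), (F), (F1), and (F2). Let $u\in\mathcal U$, and suppose that $Q=D(\partial\phi)^0$ exists along $x=x(u)$. Put $N(t)=\partial_2f(t,x(t))$. Then the solution mapping $\mathcal U\to E$ is Gâteaux differentiable at $u$, and $y=Dx(u)w$ is the unique solution in $\mathcal W$ of*

$$
y'+Ay+Qy=Ny+Bw\quad\text{a.e.},\qquad y(0)=0. \tag{11}
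$$

*If $u$ is optimal for $J$, then*

$$
(Gx-z_d,\,G\,Dx(u)(v-u))_M+(Ru,v-u)_{\mathcal U}\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad}. \tag{12}
$$

*Proof.* Write $\xi=\xi(u)$. For almost every $t$, each $k\in V$, and small $\lambda>0$, monotonicity gives $(\beta(x(t)+\lambda k)-\xi(t),k)\ge0$. Letting $\lambda\downarrow0$ shows that $\xi(t)=\beta(x(t))$. Likewise $(Q(t)k,k)\ge0$, while (F) gives $|N(t)k|\le L\|k\|$. By Lemma 1, (11) has at most one solution in $\mathcal W$.

Let $\|w\|_{\mathcal U}\le1$ and $0<|\lambda|\le1$, and set

$$
y_\lambda=\frac{x(u+\lambda w)-x}{\lambda},\quad
\eta_\lambda=\frac{\xi(u+\lambda w)-\xi}{\lambda},\quad
g_\lambda=\frac{f(\cdot,x+\lambda y_\lambda)-f(\cdot,x)}{\lambda}+Bw .
$$

Then

$$
y_\lambda'+Ay_\lambda+\eta_\lambda=g_\lambda,\qquad y_\lambda(0)=0. \tag{13}
$$

Whenever $q_\lambda(t,k)$ is defined, monotonicity also gives

$$
(\eta_\lambda(t)-q_\lambda(t,k),\,y_\lambda(t)-k)\ge0. \tag{14}
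$$

By (5) and (F), $y_\lambda$ is bounded in $E$ and $g_\lambda$ in $L^2(H)$. By (10) with $\rho=\|u\|_{\mathcal U}+1$, we have $\|\eta_\lambda(t)\|_*\le\theta(t)$. So $y_\lambda$ is bounded in $\mathcal W$. From any sequence $\lambda\to0$ we can therefore extract a subsequence and find $y\in\mathcal W$, with $y(0)=0$, such that $z_\lambda=y_\lambda-y$ tends to zero weakly in $\mathcal W$, strongly in $L^2(H)$, and in $H$ for almost every $t$.

*The convergence is strong.* Put $e_\lambda=\frac\omega2\|z_\lambda\|^2+(\eta_\lambda,z_\lambda)$. Its negative part satisfies $e_\lambda^-\le\theta^2/(2\omega)$. Fix $t$ outside a null set. Along any subsequence with $e_\lambda(t)<0$, we have $\|z_\lambda(t)\|\le2\theta(t)/\omega$, so $z_\lambda(t)\rightharpoonup0$ in $V$. By (14) and (9), along that subsequence

$$
e_\lambda(t)\ge(q_\lambda(t,y(t)),z_\lambda(t))\longrightarrow0 .
$$

Thus $e_\lambda^-\to0$ almost everywhere, and in $L^1(0,T)$ by dominated convergence. Testing (13) with $z_\lambda$ gives

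$$
\frac\omega2\int_0^T\|z_\lambda\|^2dt\le\int_0^T\big[e_\lambda^-+(g_\lambda,z_\lambda)-(y'+Ay,z_\lambda)\big]dt\longrightarrow0 .
$$

Since $|z_\lambda(t)|^2\le2\|z_\lambda'\|_{L^2(V^*)}\|z_\lambda\|_{L^2(V)}$, it follows that $y_\lambda\to y$ in $E$.

*The limit solves (11).* After a further extraction, $y_\lambda(t)\to y(t)$ in $V$ for almost every $t$. By (14), every weak cluster point $\zeta$ of the bounded sequence $\eta_\lambda(t)$ in $V^*$ satisfies

$$
(\zeta-Q(t)k,\,y(t)-k)\ge0\qquad\text{for all }k\in V.
$$

Take $k=y(t)-sl$ with $l\in V$, divide by $s>0$, and let $s\downarrow0$. This gives $\zeta=Q(t)y(t)$, so $\eta_\lambda(t)\rightharpoonup Q(t)y(t)$. By (F) and (F1), also $g_\lambda(t)\to N(t)y(t)+Bw(t)$ in $V^*$. Both sequences are bounded in $L^2(V^*)$, so these pointwise limits are their weak limits in that space. Hence (13) yields (11).

By uniqueness, the whole family $y_\lambda$ converges to $y$. Scaling removes the restriction on $w$. The map $w\mapsto y$ is linear by (11) and bounded by (5). Finally, the left side of (12) is half the right derivative of $\lambda\mapsto J(u+\lambda(v-u))$ at zero, which is nonnegative when $u$ is optimal. ∎

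We turn to distributed observation. Let $X$ be a Hilbert space, $C\in\mathcal L(H,X)$, and $z_d\in L^2(X)$, and put

$$
J_1(v)=\int_0^T\|Cx(v;t)-z_d(t)\|_X^2\,dt+(Rv,v)_{\mathcal U}. \tag{15}
$$

We use the Hilbert adjoints $B^*$ and $C^*$, which absorb the isomorphisms $\Lambda_Y^{-1}$ and $\Lambda_X$ of [1]. The adjoint system is

$$
-p'+Ap+Q^*p-N^*p=C^*(Cx-z_d),\qquad p(T)=0. \tag{16}
$$

Let $\mathcal T=\{k\in\mathcal W:k(0)=0,\ Qk\in L^2(V^*)\}$ and $\mathcal Pk=k'+Ak+Qk-Nk$. As in the transposition method [2], a *weak solution* of (16) is a function $p\in L^2(V)$ such that

$$
\int_0^T(\mathcal Pk,p)\,dt=\int_0^T(Cx-z_d,Ck)_X\,dt\qquad\text{for all }k\in\mathcal T. \tag{17}
$$

Integration by parts shows that every solution in $\mathcal W$ is a weak solution.

**Theorem 7.** *The cost $J_1$ has a minimizer in $\mathcal U_{\rm ad}$. If the hypotheses of Theorem 6 hold at a minimizer $u$, then (16) has a weak solution, and every weak solution $p$ satisfies*

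$$
\int_0^T(B^*p+Ru,\,v-u)_Y\,dt\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad}. \tag{18}
$$

*If moreover $\|Q(\cdot)\|_{\mathcal L(V,V^*)}\in L^2(0,T)$, then $p\in W^{1,1}(0,T;V^*)$ and (16) holds almost everywhere. If $Q$ is essentially bounded, then $p$ is unique and belongs to $\mathcal W$.*

*Proof.* A minimizer exists by Theorem 4 with $M=L^2(X)$. For $k\in\mathcal T$, Lemma 1 with $r=(\mathcal Pk,k)$ gives $\|k\|_E\le c\|\mathcal Pk\|_{L^2(V^*)}$. So the right side of (17) is a bounded linear functional of $\mathcal Pk$. Extend it to $L^2(V^*)$ and represent it by $p\in L^2(V)$. This is a weak solution.

By (11), $y=Dx(u)(v-u)$ belongs to $\mathcal T$ and $\mathcal Py=B(v-u)$. Taking $k=y$ in (17) turns (12) into (18).

For the last assertions, note that $Q(\cdot)l$ is measurable for $l\in V$, by (9) and the convergence $\beta_\epsilon\to\beta$. If $\|Q\|\in L^2(0,T)$, we may therefore test (17) with $k=\chi(t)l$, where $\chi\in C^1[0,T]$ and $\chi(0)=0$. This gives (16), with $p'\in L^1(0,T;V^*)$. If $Q$ is bounded, then $p'\in L^2(V^*)$, and Lemma 1 in reversed time gives uniqueness. ∎

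**Corollary 8.** *Assume (A), (F), and (F1). Fix $\epsilon>0$ and suppose that $\beta_\epsilon$ is Gâteaux differentiable on $H$. Then all conclusions of Theorems 6 and 7 hold for the system (7), with $Q(t)=D\beta_\epsilon(x_\epsilon(u;t))$ and a unique adjoint state in $\mathcal W$.*

*Proof.* Apply those proofs to $\phi_\epsilon$. They used (A) and (F2) only for (10) and for the measurability of $Q$. Here (10) follows from (5), with $\theta=c/\epsilon$. Since $\beta_\epsilon$ is Lipschitz, $Q$ is measurable and bounded by $1/\epsilon$. ∎

**Remark 9.** *Theorems 6 and 7 are false if the bound (8) may depend on $\epsilon$.* Take $V=H=Y=X=\mathbb R$, $A=B=C=R=1$, $T=2$, $x_0=-1$, and

$$
f(t,s)=s-1,\qquad\phi(s)=|s|+\tfrac35|s|^{5/3}.
$$

Then (A) holds with $h=0$, and (F) and (F1) hold, including the further conditions of [1]. The resolvent $j=(I+\epsilon\partial\phi)^{-1}$ is odd, vanishes on $[-\epsilon,\epsilon]$, and satisfies $j+\epsilon j^{2/3}=s-\epsilon$ for $s>\epsilon$. It is therefore differentiable everywhere, and so is $\beta_\epsilon=(I-j)/\epsilon$. By Corollary 8 and (5), the bound (8) holds with $\theta_3=c/\epsilon$ and $\theta_4=0$.

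The state equation is $x'+\partial\phi(x)\ni v-1$. The control $u(t)=2+\beta(t-1)\ge0$ produces $x(t)=t-1$. Along this state, $Q(t)=\frac23|t-1|^{-1/3}$ exists and lies in $L^2(0,2)$. For $m>0$, put

$$
w=\mathbf 1_{(0,1)},\qquad\mathcal U_{\rm ad}=\{u+\sigma w:0\le\sigma\le1\},\qquad z_d=x+m\mathbf 1_{(1,2)} .
$$

For $v\in\mathcal U_{\rm ad}$ and $t<1$, we have $v-1=\sigma-(1-t)^{2/3}\in\partial\phi(0)$. Comparison, obtained by testing with positive parts of differences, gives $t-1\le x(v;t)\le0$ on $[0,1]$. Thus $x(v;1)=0$, and $x(v)=x$ on $[1,2]$. It follows that $J_1(v)\ge m^2+\|u\|_{\mathcal U}^2=J_1(u)$, so $u$ is optimal.

However, (11) reads $y'+Qy=w$, $y(0)=0$. Its solution is positive on $(0,2]$, so it is not the derivative of the state. For $v=u+w$, the left sides of (12), formed with this $y$, and of (18) both equal

$$
\int_0^1u\,dt-m\int_1^2y\,dt,
$$

which is negative for large $m$.

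**Remark 10.** *The existence of $Q$ must be assumed, and in general (16) holds only weakly.* Take scalar spaces, $A=C=1$, $T=1$, $x_0=0$, and $B=0$, so that (8) is trivial. With $f=0$ and $\phi$ as in Remark 9, the state is zero, where $\beta$ is discontinuous. This proves the first claim.

For the second, let $K\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, with gaps $I_n$ of length $\ell_n$. Choose a strictly decreasing sequence $0<a_n\le\ell_n$. Put $x=0$ on $K$ and $x(t)=\min\{a_n,3\operatorname{dist}(t,K)\}$ on $I_n$. Then $x$ is Lipschitz and equals $a_n$ on the middle third of $I_n$.

Let $\phi'(s)=\beta(s)=\int_0^s\sum_nb_n$, where the continuous functions $b_n\ge0$ have disjoint supports in $(a_n/2,2a_n)$, with $b_n(a_n)=1/\ell_n$ and $\int b_n\le2^{-n}a_n^2$. Since $0\le\beta(s)\le4s^2$, both $\beta$ and $\beta_\epsilon$ are differentiable everywhere, and (A) holds with $h=0$.

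For $f(t,s)=s+x'(t)+\beta(x(t))$ and $z_d=x-1$, the state is $x$ and (16) reads $-p'+Qp=1$. As $\int_{I_n}Q\ge\frac13$, the function $Q$ is not integrable near any point of $K$. An absolutely continuous solution would therefore vanish on $K$. Then $p=p'=0$ almost everywhere on $K$, contradicting the equation.
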